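# How Many Latent States Can LatentSVDD Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent support vector data description (LatentSVDD) is given a budget of latent states, and experiments show that it leaves surplus states unused. We determine, up to absolute constants, how many states its global optimum can need. For data in $\mathbb R^d$ and any outlier parameter $0<\nu<1$, the worst case over samples of all sizes is $\Theta(d^2\log d)$. For data of unit norm it is $\Theta(d\min\{d,\log(e/\nu)\})$. The core of the analysis is a result in convex geometry: a polytope that minimizes the sum of squared vertex norms among all polytopes enclosing it has $O(d^2\log d)$ vertices, and this order is attained. Here all polytopes contain the origin.

## 1 Introduction

Latent variable methods usually leave the number of states $K$ to the user. In $k$-means this choice cannot be delegated to the objective, which keeps improving until every point has its own center. LatentSVDD, introduced by Görnitz et al. [1] to repair systematically noisy labels, looks similar at first sight. It extends support vector data description [2] by scoring a point $x$ with

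$$f(x)=\min_{z\in\{1,\dots,K\}}\|c-x\otimes e_z\|^2 .$$

However, the authors of [1] observed that raising $K$ above twelve mostly produced unused states. This matters for their method, whose label assignment step enumerates all labelings of the groups that the states define.

Is this saturation a property of their data or of the objective? We ask:

1. Is the number of states in an optimal solution bounded independently of the sample size and of $K$?
2. If so, how does the bound depend on the dimension and on the outlier parameter $\nu$?

Empty clusters are a known phenomenon in latent SVMs [3], but we know of no answer to these questions for $\nu<1$. The closest result concerns the endpoint $\nu=1$. There the problem turns out to be the partition problem of Khot and Naor [4], whose merging argument shows that $d+1$ states suffice in dimension $d$. For Gaussian data their propeller conjecture predicts three. It was proved in $\mathbb R^3$ in [5], and a proof in all dimensions is announced in [6]. In convex geometry, the vertex index of Bezdek and Litvak [7] and the quadratic problem discussed by Ivanov [8] measure the least total size of the vertices of an enclosing polytope. These works study the optimal *value*, whereas we need the *number of vertices* of a minimizer.

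Our contributions are the following. We prove that $O(d^2\log d)$ states suffice for every sample, and that this order is necessary for every $\nu<1$. The bound $d+1$ therefore fails as soon as one leaves the endpoint. For normalized data we find the sharp order in $d$ and $\nu$ jointly. In this case the factor $\log d$ disappears, and the passage from $d$ to $d^2$ is gradual.

## 2 Learning Setting

We are given feature vectors $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. For a finite list $Q$ of vectors, put

$$\|Q\|^2:=\sum_{q\in Q}\|q\|^2,\qquad h_Q(x):=\max_{q\in Q}\langle q,x\rangle,\qquad [Q]:=\operatorname{conv}(Q\cup\{0\}).$$

The support function of $[Q]$ is $h_Q^+:=\max(h_Q,0)$. The symbols $\gtrsim$ and $\asymp$ hide positive absolute constants.

### 2.1 LatentSVDD

We use the multi-class joint feature map, as in all experiments of [1], so that $c=(c_1,\dots,c_K)$ with $c_z\in\mathbb R^d$. The method minimizes $R^2+C\sum_i(f(x_i)-R^2)_+$. As usual, we write $C=1/(\nu n)$ with $0<\nu\le1$. With $\Omega:=R^2-\|c\|^2$ the objective becomes

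$$J(c,\Omega)=\|c\|^2+\Omega+C\sum_{i=1}^n\xi_i,\qquad \xi_i:=\big(\|x_i\|^2-2h_c(x_i)-\Omega\big)_+ .\tag{1}$$

We let $\Omega$ range over $\mathbb R$. This is harmless, because for fixed $c$ the minimum over $R^2\in\mathbb R$ is attained in $[0,\max_if(x_i)]$. Since $J\ge\frac1n\sum_if(x_i)\ge(\|c\|-\max_i\|x_i\|)_+^2$, a global minimizer exists. We call it an *optimum*.

### 2.2 Active States

A state $z$ is *active* if $c_z\ne0$. At an optimum, each active state is the unique best state of some data point, since otherwise setting $c_z=0$ would lower $J$. Inactive states are indistinguishable. So if ties go to the smallest index, the number of nonempty groups equals the number of active states or exceeds it by one.

In particular, at most $n$ states are active. Appending a zero vector to $c$ never increases $J$, and it changes nothing if $c$ already contains one. Hence all budgets $K>n$ have the same optima, up to zero vectors. We call them *unrestricted optima* and define

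$$S(d,\nu):=\sup_{n,\ x_1,\dots,x_n\in\mathbb R^d}\ \ \min_{\text{unrestricted optima}}\ \#\{\text{active states}\}.$$

We define $S^\circ(d,\nu)$ in the same way for samples of unit vectors. A budget of $S(d,\nu)+1$ states attains the best possible objective on every sample, and a budget below $S(d,\nu)$ does not. Both quantities are nondecreasing in $d$, because optimal vectors lie in the span of the data.

Suppose that all unrestricted optima of a sample have at most $N$ active states. Then the same holds for all optima under any budget $K$. This is trivial for $K\le N$. For $K>N$ the unrestricted value is attained, so every optimum is unrestricted after padding with zeros.

### 2.3 Minimal Lists

Call a list $P$ of nonzero vectors *minimal* if $[P]\subseteq[Q]$ implies $\|Q\|\ge\|P\|$ for every finite list $Q$. Sublists and positive multiples of minimal lists are minimal. Enlarging the polytope $[c]$ enlarges its support function, which cannot increase any slack in (1). Hence **the active vectors of an unrestricted optimum form a minimal list**.

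## 3 Theoretical Analysis

We first consider arbitrary data.

**Theorem 1** (Number of states)**.** *For all $d\ge2$ and $0<\nu<1$,*
$$S(d,\nu)\asymp d^2\log d .$$
*The upper bound holds for every optimum under every budget $K$.*

*Sketch of Proof.* There are three steps. First, we bound the length of a minimal list. Second, we construct a polytope with no cheaper enclosure that has few vertices. It has order $d^2$ generators on each of order $\log d$ length scales. Third, we encode this polytope in a sample. □

The three steps are the following lemmas. Complete proofs of all statements in this section are in the supplemental material.

**Lemma 2** (Minimal lists are short)**.** *A minimal list in $\mathbb R^d$ has at most $1088\,d^2(2\log_2d+7)$ members.*

Call $P$ *$M$-incompressible* if every list $Q$ of at most $M$ vectors with $[P]\subseteq[Q]$ has $\|Q\|>\|P\|$.

**Lemma 3** (Incompressible lists)**.** *For all large $d$, there is an $M$-incompressible list in $\mathbb R^d$ with $M\gtrsim d^2\log d$.*

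**Lemma 4** (Encoding)**.** *If $\mathbb R^d$ contains an $M$-incompressible list, then $S(d+10,\nu)>M$ for every $0<\nu<1$.*

By Section 2.3, it follows that the longest minimal list in $\mathbb R^d$ has length $\asymp d^2\log d$. Note also that the upper bound uses only that the loss is nonincreasing in $h_c$. It thus applies to any such loss with the regularizer $\|c\|^2$.

For unit-norm data the outlier parameter has a quantitative effect.

**Theorem 5** (Normalized data)**.** *For all $d\ge1$ and $0<\nu\le1$,*
$$S^\circ(d,\nu)\asymp d\,\min\{d,\log(e/\nu)\}.$$
*The upper bound holds for every optimum under every budget $K$.*

*Sketch of Proof.* States that are short compared with the margin can be merged as in [4]. Long states are counted by comparing the optimum with a random model. For the lower bound we build a $k$-dimensional sample that needs order $k^2$ states when $\nu\le e^{-4k}$, and we combine about $d/k$ copies of it. □

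## 4 Examples

Two examples delimit these results.

### 4.1 The Endpoint $\nu=1$

For $\nu=1$ we have $\min_\Omega J=\frac1n\sum_if(x_i)$. Given a partition of the sample into cells $I_z$, the best vectors are $c_z=\frac1n\sum_{i\in I_z}x_i$, and the value is $\frac1n\sum_i\|x_i\|^2-\sum_z\|c_z\|^2$. This is the problem of [4], and we repeat the argument given there.

Take an optimal partition with the fewest nonempty cells. Merging two cells changes the value by $-2\langle c_z,c_{z'}\rangle$, so all these inner products are negative. Hence there are at most $d+1$ cells [9]. For the vertices of a centered regular simplex, only the partition into singletons is optimal. Thus $S(d,1)=d+1$, and Theorem 1 shows a jump at $\nu=1$.

### 4.2 Local Minima

Take any $n$ distinct unit vectors in the plane. Put $K=n$, $c_i=x_i/n$ and $\Omega=1-2/n$. Near this solution, state $i$ is the unique best state of $x_i$, so

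$$J\ge1+\sum_i\big(\|c_i\|^2-\tfrac2n\langle c_i,x_i\rangle\big)\ge1-\tfrac1n,$$

with equality at the solution itself. This is a local minimum with $n$ active states. Global optimality is therefore essential in both theorems.

## 5 Conclusion

Saturation is built into the LatentSVDD objective. Whatever the sample, an optimum uses $O(d^2\log d)$ states, or $O(d\min\{d,\log(e/\nu)\})$ states on normalized data, and neither order can be improved.

These are worst-case statements with unoptimized constants, and they do not predict the particular value twelve seen in [1]. Our lower bounds use very large samples. We leave open whether samples of size polynomial in $d$ can force order $d^2\log d$ states.

## References

[1] N. Görnitz, A. K. Porbadnigk, A. Binder, C. Sannelli, M. Braun, K.-R. Müller, and M. Kloft, "Learning and evaluation in presence of non-i.i.d. label noise," in *AISTATS*, 2014.

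[2] D. M. Tax and R. P. Duin, "Support vector data description," *Machine Learning*, vol. 54, 2004.

[3] M. Hoai and A. Zisserman, "Discriminative sub-categorization," in *CVPR*, 2013.

[4] S. Khot and A. Naor, "Approximate kernel clustering," *Mathematika*, vol. 55, 2009.

[5] S. Heilman, A. Jagannath, and A. Naor, "Solution of the propeller conjecture in $\mathbb R^3$," *Discrete Comput. Geom.*, vol. 50, 2013.

[6] OpenAI, "The Gaussian propeller bound in every dimension," preprint, 2026.

[7] K. Bezdek and A. E. Litvak, "On the vertex index of convex bodies," *Adv. Math.*, vol. 215, 2007.

[8] G. Ivanov, "Zong's problem on $2d$ half-spaces containing the unit ball," arXiv:2609.38394, 2026.

[9] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, 1955.

[10] P. Delsarte, J.-M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.

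[11] E. D. Gluskin, "The diameter of the Minkowski compactum is approximately equal to $n$," *Funct. Anal. Appl.*, vol. 15, 1981.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[14] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

# Supplemental Material

## A Proofs

### A.1 Minimal Lists Are Short

We start with three ways of improving a list.

**Lemma A.1.** *Let $P$ be a minimal list of $m$ vectors in the unit ball of $\mathbb R^d$. Then*

*(a) $\langle p,p'\rangle\le\|p\|^2$ for all $p,p'\in P$;*

*(b) $\|P\|^2\le2d^2$;*

*(c) $\sum_{p\in P}\langle p,e\rangle^2\le24\sqrt m$ for every unit vector $e$.*

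*Proof.* (a) For $t>0$, the point $p$ lies between $p'$ and $p-t(p'-p)$. If (a) fails, the latter vector is shorter than $p$ for small $t$ and can replace it.

(b) The convex hull of the $2d$ vectors $\pm\sqrt d\,e_j$ contains the unit ball.

(c) Put $t_p:=\langle p,e\rangle$ and $\sigma:=\sum_pt_p^2$. We may assume $\sigma\ge16$. Let $r:=\sqrt\sigma/2\ge2$ and $\lambda_p:=|t_p|/r\le\frac12$. Then

$$p=\lambda_p(\pm re)+(1-\lambda_p)\tilde p,\qquad \tilde p:=\frac{p-t_pe}{1-\lambda_p}.$$

So the vectors $\tilde p$ together with $\pm re$ enclose $P$. Since $(1-\lambda)^{-2}\le1+6\lambda$ on $[0,\frac12]$, we have $\|\tilde p\|^2\le\|p\|^2-t_p^2+6\lambda_p$. Minimality and the Cauchy–Schwarz inequality give

$$\sigma\le2r^2+6\sqrt{m\sigma}/r=\sigma/2+12\sqrt m.\qquad\square$$

We combine these facts by the positivity method for spherical codes [10].

*Proof of Lemma 2.* Let $p_1,\dots,p_N$ be minimal. Put $u_i:=p_i/\|p_i\|$ and $G_{ij}:=\langle u_i,u_j\rangle$. The matrix $G$ is positive semidefinite, with trace $N$ and rank at most $d$. Therefore

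$$\sum_{i,j}(G_{ij}+G_{ij}^2)\ge N^2/d.\tag{A.1}$$

For $s\in\mathbb Z$, let $I_s:=\{i:2^{-s-1}<\|p_i\|\le2^{-s}\}$ and $m_s:=|I_s|$. Apply Lemma A.1 to this sublist, scaled by $2^s$. Part (b) gives $m_s\le8d^2$. Part (c) then gives, for every unit vector $e$,

$$\sum_{i\in I_s}\langle u_i,e\rangle^2\le96\sqrt{m_s}\le272d .$$

By Cauchy–Schwarz, also $\|\sum_{i\in I_s}u_i\|^2\le272d\,m_s$. Hence, for all $s$ and $t$,

$$\sum_{i\in I_s,\,j\in I_t}(G_{ij}+G_{ij}^2)\le272d\big(\sqrt{m_sm_t}+\min(m_s,m_t)\big)\le272d(m_s+m_t).$$

We use this when $|s-t|\le\ell:=\lceil\log_2(4d)\rceil$. When $|s-t|>\ell$, part (a) gives $-1\le G_{ij}\le2^{-\ell}\le1/(4d)$, so that $G_{ij}+G_{ij}^2\le1/(2d)$. Inserting both estimates into (A.1) yields

$$N^2/d\le N^2/(2d)+544d(2\ell+1)N .$$

The claim follows from $2\ell+1\le2\log_2d+7$. □

### A.2 Incompressible Lists

Playing a random polytope against a finite family of competitors is Gluskin's method [11], and we discretize coefficients by Maurey's sampling argument [12]. The difficulty here is precision. The shortest scale carries only a polynomially small fraction of $\|P\|^2$, so we cannot afford to lose a constant factor.

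We use the following known facts.

**Lemma A.2.** *Let $g$ be a standard Gaussian vector.*

*(a) [13] The probability that $g$ lies in finitely many origin-symmetric slabs is at least the product of the individual probabilities.*

*(b) [14] For every closed set $V$ of positive measure, $\mathbb E\exp(\operatorname{dist}(g,V)^2/4)\le1/\mathbb P(g\in V)$.*

*(c) [15] An $L$-Lipschitz function of $g$ has variance at most $L^2$. Each of its two tails at distance $t$ from the mean has probability at most $e^{-t^2/(2L^2)}$.*

For a standard normal variable $\gamma$, let $\omega(s):=-\log\mathbb P(|\gamma|\le s)$. This function grows logarithmically as $s\to0$ and has Gaussian decay as $s\to\infty$. So there is an absolute constant $\kappa\ge1$ with

$$\sum_{\ell\in\mathbb Z}(2^\ell s)^2\,\omega(2^\ell s)\le\kappa\quad\text{for all }s>0.\tag{A.2}$$

*Proof of Lemma 3.* Throughout, $d$ is large. Put

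$$m:=\Big\lfloor\frac{d^2}{512\kappa}\Big\rfloor,\qquad L:=\Big\lfloor\frac{\log_2d}{20}\Big\rfloor,\qquad N:=mL,\qquad M:=\lfloor N/2\rfloor .$$

Let $r_1,\dots,r_N$ take each of the values $2^{-1},\dots,2^{-L}$ exactly $m$ times. Then $r_i^2\ge d^{-1/10}$, and $W:=\sum_ir_i^2$ satisfies $W+d\le d^2$.

Let $P=(p_1,\dots,p_N)$, where $p_i:=r_ig_i/\sqrt d$ and the $g_i$ are independent standard Gaussian vectors. The variable $\|P\|^2$ has mean $W$ and variance at most $d$, so $\|P\|^2\le W+d$ with probability at least $1-1/d$. It suffices to show that, with probability tending to one, no list $Q$ of at most $M$ vectors with $\|Q\|^2\le W+d$ satisfies $[P]\subseteq[Q]$.

**Step 1: Patterns.** Let $t:=\lceil d^{2/3}\rceil$. A *pattern* $(H,A)$ consists of

- a list $H$ of $\lfloor d^{5/3}\rfloor$ vectors in $d^{-1}\mathbb Z^d$, zeros allowed, with $\|H\|^2\le W+d$;
- an $N\times M$ matrix $A=(a_{ij})$ with entries in $t^{-1}\mathbb Z_{\ge0}$ and row sums at most one.

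Each coordinate in $H$ has at most $2d^2+1$ possible values, and each row of $A$ has at most $(M+1)^t$. So there are $\exp(O(d^{8/3}\log^2d))$ patterns.

Put $\lambda_i:=1-\sum_ja_{ij}$. Let $\mathcal C(H,A)\subset(\mathbb R^d)^N$ be the compact set of all $w$ of the form

$$w_i=\lambda_ib_i+\sum_{j=1}^Ma_{ij}q_j,\qquad b_i\in[H],\qquad\sum_j\|q_j\|^2\le W+d-\|H\|^2.\tag{A.3}$$

Suppose that a list $Q$ as above encloses $P$. We claim that some pattern satisfies

$$\operatorname{dist}(P,\mathcal C(H,A))\le3\sqrt N\,d^{-1/6}<d^{9/10}.\tag{A.4}$$

At most $d^{5/3}$ members of $Q$ are longer than $d^{1/6}$. Round their coordinates toward zero and pad with zeros to obtain $H$. This moves each of them by at most $d^{-1/2}$. Let $q_1,\dots,q_M$ be the remaining members, padded with zeros. They satisfy the norm constraint in (A.3).

Each $p_i$ is now within $d^{-1/2}$ of a point $(1-\tau_i)b_i'+\tau_i\bar q_i$ with $\tau_i\in[0,1]$, $b_i'\in[H]$ and $\bar q_i\in\operatorname{conv}(q_1,\dots,q_M)$. Draw $\lfloor t\tau_i\rfloor$ of the $q_j$ independently from a distribution with mean $\bar q_i$, and divide their sum by $t$. The result has total variance at most $d^{1/3}/t\le d^{-1/3}$. Its mean is within $d^{1/6}/t\le d^{-1/2}$ of $\tau_i\bar q_i$. So some outcome $\sum_ja_{ij}q_j$ is within $2d^{-1/6}$ of $\tau_i\bar q_i$. Finally, $\lambda_i\ge1-\tau_i$ implies $(1-\tau_i)b_i'\in\lambda_i[H]$. This proves (A.4).

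From now on we fix a pattern, independently of $P$, and put $D:=\operatorname{dist}(P,\mathcal C(H,A))$.

**Step 2: Test vectors.** Let $y_i$ be the nearest point to $p_i$ in

$$V_i:=\{y:|\langle y,q\rangle|\le r_i^2/8\ \text{ for all }q\in H\}.$$

Since $V_i$ is convex and symmetric, the $y_i$ are independent and centered, and $\|y_i\|\le\|p_i\|$. Put $\sigma_i:=\mathbb E\|y_i\|^2$ and $\Delta_i:=\mathbb E\|p_i-y_i\|^2$. Then

$$2\,\mathbb E\langle y_i,p_i\rangle=r_i^2+\sigma_i-\Delta_i,\qquad\sigma_i\ge r_i^2/2-\Delta_i.\tag{A.5}$$

For nonzero $q\in H$, let $s_{iq}:=r_i\sqrt d/(8\|q\|)$. Lemma A.2(a,b) and Jensen's inequality give $\Delta_i\le(4r_i^2/d)\sum_q\omega(s_{iq})$. Each dyadic scale occurs $m$ times, so (A.2) yields

$$\sum_i\Delta_i\le\frac{256}{d^2}\sum_q\|q\|^2\sum_is_{iq}^2\,\omega(s_{iq})\le\frac{256\kappa m}{d^2}\|H\|^2\le\frac12\|H\|^2.\tag{A.6}$$

This bound does not depend on the number of scales, which is the source of the factor $\log d$.

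**Step 3: Shared columns.** Say that row $a_i$ of $A$ is *attached* to column $j$ if $a_{ij}>3/4$. The first row attached to a column is its *leader*. Every later row $i$ attached to it is a *follower*, and $\pi(i)$ denotes the preceding row attached to the same column. The map $\pi$ is injective. Terms indexed by $\pi(i)$ are read as zero when $i$ is not a follower.

Put $a_i':=a_i-a_{\pi(i)}$ and $\beta_i:=1-\|a_i'\|^2$. There are three cases:

- for a leader, $\|a_i'\|^2\le1-\lambda_i$;
- for an unattached row, $\|a_i'\|^2\le\frac34(1-\lambda_i)$;
- for a follower, $\|a_i'\|^2\le\frac3{16}$ and $\lambda_i+\lambda_{\pi(i)}\le\frac12$.

In all cases $\lambda_i+\lambda_{\pi(i)}\le\beta_i\le1$. Moreover, $\beta_i\ge\frac14$ unless $i$ is a leader. There are at most $N/2$ leaders, so

$$\sum_i\beta_ir_i^2\ge Nd^{-1/10}/8.\tag{A.7}$$

**Step 4: Separation.** Define the random linear functional

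$$T(w):=\sum_i\langle y_i,\,w_i-w_{\pi(i)}\rangle .$$

For $w$ as in (A.3), the definition of $V_i$ and the inequality $2\langle q,v\rangle\le\|q\|^2+\|v\|^2$ give

$$2T(w)\le\frac14\sum_i\beta_ir_i^2+W+d-\|H\|^2+\sum_j\Big\|\sum_ia_{ij}'y_i\Big\|^2 .$$

The right side does not depend on $w$, and its last term has mean $\sum_i(1-\beta_i)\sigma_i$. On the other hand, $y_i$ and $p_{\pi(i)}$ are independent and centered, so $2\,\mathbb ET(P)=W+\sum_i(\sigma_i-\Delta_i)$ by (A.5). Subtracting and using (A.5)–(A.7), we obtain

$$\begin{aligned}2\,\mathbb E\Big[T(P)-\max_{\mathcal C(H,A)}T\Big]&\ge\sum_i\beta_i\big(\sigma_i-r_i^2/4\big)-\sum_i\Delta_i+\|H\|^2-d\\&\ge\frac14\sum_i\beta_ir_i^2-2\sum_i\Delta_i+\|H\|^2-d\\&\ge Nd^{-1/10}/32-d .\end{aligned}$$

Since $\pi$ is injective, $T$ has norm at most $2(\sum_i\|y_i\|^2)^{1/2}$. By Cauchy–Schwarz, the left side is therefore at most $4\sqrt W(\mathbb ED^2)^{1/2}$. As $W\le d^2$ and $N/d^2\to\infty$, we get $(\mathbb ED^2)^{1/2}\ge3d^{9/10}$.

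The distance $D$ is a $d^{-1/2}$-Lipschitz function of $(g_1,\dots,g_N)$. Lemma A.2(c) gives first $\mathbb ED\ge2d^{9/10}$, and then

$$\mathbb P(D\le d^{9/10})\le\exp(-d^{14/5}/2).$$

Since $14/5>8/3$, a union bound shows that with probability tending to one no pattern satisfies (A.4). □

### A.3 Encoding a Polytope in a Sample

An optimizer might avoid enclosing $P$ by raising $\Omega$ or by paying slack. We use ten extra dimensions to fix $\Omega$, and a large scale $\Lambda$ to make slack expensive.

*Proof of Lemma 4.* Let $P$ be $M$-incompressible. Consider the compact set of lists $Q$ of $M$ vectors with $\|Q\|\le\|P\|$. On this set the continuous function $\max_{\|u\|=1}(h_P^+(u)-h_Q^+(u))$ is positive. The support functions involved are uniformly Lipschitz. So there are $\eta>0$ and a finite set $U$ of unit vectors such that, for all these $Q$,

$$\max_{u\in U}\big(h_P^+(u)-h_Q^+(u)\big)\ge\eta.\tag{A.8}$$

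Let $e_1,e_1',\dots,e_5,e_5'$ be an orthonormal basis of $\mathbb R^{10}$. Our sample in $\mathbb R^{10}\oplus\mathbb R^d$ consists of

1. $2k$ copies of each of the five points $6\Lambda e_j$;
2. $k$ copies of each of the ten points $4\Lambda(e_j\pm e_j')$;
3. one point $t_uu$ for each $u\in U$, where $t_u\ge\Lambda$ solves $t_u^2-2t_uh_P^+(u)=24\Lambda^2$.

Here $n=20k+|U|$, so $Ck\to1/(20\nu)>1/20$ as $k\to\infty$. Fix $k$ and $\varepsilon\in(0,\frac25)$ with $Ck\ge\frac1{20}+\frac\varepsilon8$. None of these choices depends on $\Lambda$.

Take as states the vectors $\Lambda e_1,\dots,\Lambda e_5$, the members of $P$, and zero, with $\Omega=24\Lambda^2$. All slacks vanish, and $J=29\Lambda^2+\|P\|^2$.

Now suppose that some unrestricted optimum $(c,\Omega)$ has at most $M$ active states. Write $c_z=(a_z,q_z)$ and $\Omega=24\Lambda^2+\tau$. Let $Q$ list the $q_z$ of the active states, padded with zeros to length $M$.

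For pairwise orthogonal sample points $x_i\in\mathbb R^{10}$ and $\alpha\ge0$, we have

$$\|a\|^2\ge\sum_i\big(2\alpha h_c(x_i)-\alpha^2\|x_i\|^2\big)\ge\sum_i\big(\alpha(\|x_i\|^2-\Omega-\xi_i)-\alpha^2\|x_i\|^2\big).$$

To see the first inequality, assign each point to a best state $z_i$ and expand $\sum_z\|a_z-\alpha\sum_{i:z_i=z}x_i\|^2\ge0$.

Apply this to the five distinct points of type 1 with $\alpha=\frac16$, and to the ten distinct points of type 2 with $\alpha=\frac18$. Writing $\Xi_1$ and $\Xi_2$ for the corresponding sums of slacks, we get

$$\|a\|^2\ge5\Lambda^2-\tfrac56\tau-\tfrac16\Xi_1,\qquad\|a\|^2\ge5\Lambda^2-\tfrac54\tau-\tfrac18\Xi_2 .$$

Average these with weights $\frac35\pm\varepsilon$ and $\frac25\mp\varepsilon$, taking the upper signs if $\tau\ge0$. The slack sums receive coefficients at most $\frac1{10}+\frac\varepsilon6\le2Ck$ and $\frac1{20}+\frac\varepsilon8\le Ck$. Hence

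$$\|a\|^2+\Omega+2Ck\,\Xi_1+Ck\,\Xi_2\ge29\Lambda^2+\tfrac{5\varepsilon}{12}|\tau| .$$

Comparing with the solution above yields

$$\|Q\|^2+\tfrac{5\varepsilon}{12}|\tau|+C\sum_{u\in U}\xi_u\le\|P\|^2 .$$

In particular (A.8) applies to $Q$. Since $\xi_u\ge2t_u(h_P^+(u)-h_Q^+(u))-\tau$, it follows that

$$2\Lambda\eta\le\Big(\frac1C+\frac{12}{5\varepsilon}\Big)\|P\|^2 .$$

This is false for large $\Lambda$. □

*Proof of Theorem 1.* The upper bound follows from Lemma 2 and Sections 2.2 and 2.3. For large $d$, the lower bound follows from Lemmas 3 and 4 applied in dimension $d-10$. For the remaining $d$, a single nonzero point shows $S(d,\nu)\ge1$. □

### A.4 Normalized Data

For unit vectors, substitute $\Omega=1-2\rho$ in (1). Then

$$J=1+\|c\|^2-2F(c,\rho),\qquad F(c,\rho):=\rho-C\sum_i(\rho-h_c(x_i))_+ .$$

Write $1-\Gamma$ for the unrestricted optimal value. The function $F$ is positively homogeneous in $(c,\rho)$. Optimizing along rays therefore shows that

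$$\Gamma\ge F(c,\rho)^2/\|c\|^2\quad\text{whenever }F(c,\rho)>0,\tag{A.9}$$

and that $F(c,\rho)=\|c\|^2=\Gamma$ at every unrestricted optimum.

**Lemma A.3.** *Let $k:=\lceil\log_2(2/\nu)\rceil$. For unit-norm data, $\Gamma>0$, and every unrestricted optimum has at most $2d+\min\{8d^2,128kd\}$ active states.*

*Proof.* The states $\pm e_1,\dots,\pm e_d$ with $\rho=d^{-1/2}$ give $\Gamma\ge1/(2d^2)$ by (A.9).

Next take the states $\pm g_1,\dots,\pm g_k$, with independent standard Gaussian $g_j$, and $\rho=\frac12$. Each $h_c(x_i)$ is nonnegative, and it is below $\frac12$ with probability at most $2^{-k}\le\nu/2$. So $\mathbb EF\ge\frac14$, while $\mathbb E\|c\|^2=2kd$. Scaling by $t=1/(8kd)$ and taking expectations gives $\Gamma\ge t/2-2kdt^2=1/(32kd)$.

Now let $(c,\rho)$ be an unrestricted optimum. Since $\rho\ge F(c,\rho)=\Gamma$, at most $4\Gamma/\rho^2\le4/\Gamma$ states have norm at least $\rho/2$. Call the other active states *short*.

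Fix an assignment $z_i$ of the points to best states, and replace $h_c(x_i)$ by $\langle c_{z_i},x_i\rangle$. Any assignment gives an upper bound on $J$, and this one is tight at the optimum. As long as $\|c_z\|<\rho$, the terms involving $c_z$ are

$$\|c_z\|^2-2\langle c_z,\mu_z\rangle,\qquad\mu_z:=C\sum_{i:z_i=z}x_i .$$

So $c_z=\mu_z$ for every short state. The sum of two short vectors has norm below $\rho$, so merging the two states into $c_z+c_{z'}$ changes the upper bound by $-2\langle c_z,c_{z'}\rangle$. Hence the short vectors have pairwise nonpositive inner products. There are at most $2d$ such nonzero vectors in $\mathbb R^d$ [9]. □

**Lemma A.4.** *For all large $k$ and all $\nu\le e^{-4k}$, we have $S^\circ(k,\nu)\gtrsim k^2$.*

*Proof.* We use twice that the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Put

$$\theta:=\tfrac1{90},\qquad m:=\lfloor\theta^2k^2/(128\kappa)\rfloor,\qquad M:=\lceil\varepsilon m\rceil .$$

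Let $\mathcal Q$ be the set of lists $Q$ of $M$ vectors in $(\theta/\sqrt k)\mathbb Z^k$ with $\|Q\|^2\le m$. A volume comparison in $\mathbb R^{kM}$ gives $|\mathcal Q|\le(7/(\theta\sqrt\varepsilon))^{kM}$. Fix the absolute constant $\varepsilon\in(0,1)$ so small that this is at most $e^{km/256}$ for large $k$.

Let $V_Q:=\{y:|\langle y,q\rangle|\le\theta\text{ for all }q\in Q\}$, and let $v\sim\mathcal N(0,I_k/k)$. By Lemma A.2(a,b), (A.2) and Markov's inequality,

$$\mathbb P(v\in V_Q)\ge e^{-\kappa m/(\theta^2k)}\ge e^{-k/128},\qquad\mathbb P\big(\operatorname{dist}(v,V_Q)>\tfrac14\big)\le e^{-k/128}.$$

Take $m$ independent copies of $v$. By a union bound and Lemma A.2(c), we can fix outcomes $v_1,\dots,v_m$, all of norm at least $\frac34$, such that every $V_Q$ with $Q\in\mathcal Q$ is within distance $\frac14$ of some $v_i$.

Let $B$ be the unit ball of $\mathbb R^k$. Choose an index $I$ uniformly, choose $X$ uniformly in $v_I+\frac12B$, and put $x:=X/\|X\|$. We claim that

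$$\mathbb P(x\in8V_Q)>e^{-4k}\quad\text{for all }Q\in\mathcal Q.\tag{A.10}$$

Indeed, $\mathbb P(v\in V_Q\cap2B)\ge e^{-k/128}-e^{-k/2}\ge e^{-k}$, and the density of $v$ is at most $(k/2\pi)^{k/2}$. Hence $\operatorname{vol}(V_Q\cap2B)\ge e^{-3k/2}\operatorname{vol}B$. Take $i$ and $y\in V_Q$ with $\|y-v_i\|\le\frac14$. The set $y+\frac18(V_Q\cap2B)$ lies in both $2V_Q$ and $v_i+\frac12B$. It fills a fraction at least $4^{-k}e^{-3k/2}\ge e^{-3k}$ of this ball. Since $\|X\|\ge\frac14$ and $e^{-3k}/m>e^{-4k}$, (A.10) follows.

By the law of large numbers, there is a finite sample from the law of $x$ with at least $\nu n$ points in each of the sets $8V_Q$. For the $m$ states $v_i/\|v_i\|$, every sample point has

$$h_c(x)\ge\min_i\frac{\|v_i\|-1/2}{\|v_i\|+1/2}\ge\frac15 .$$

So $\Gamma\ge1/(25m)$ by (A.9).

Suppose that an unrestricted optimum has at most $M$ active states. Rescale it so that $\|c\|^2=m$, which preserves $F^2/\|c\|^2=\Gamma$. Rounding toward zero moves each vector by at most $\theta$ and produces some $Q\in\mathcal Q$. On at least $\nu n$ sample points we then have $h_c\le9\theta=\frac1{10}$. Thus

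$$0<F(c,\rho)\le\rho-(\rho-\tfrac1{10})_+\le\tfrac1{10}.$$

This gives $\Gamma\le1/(100m)$, a contradiction. □

**Lemma A.5.** *For all integers $b,k\ge1$, we have $S^\circ(b(k+1),\nu)\ge b\,S^\circ(k,\nu)$.*

*Proof.* We may assume $b\ge2$. Take a sample attaining $N:=S^\circ(k,\nu)$, which is finite and positive by Lemma A.3. Its optimal value with $N-1$ free vectors and one zero vector is strictly larger than its unrestricted value. Both values are unchanged by adding dimensions. Both are continuous in the sample, because by Section 2.1 the minimization can locally be confined to a compact set. So for small $\delta>0$, the lifted points $(\sqrt{1-\delta^2}\,x_i,\delta)$ still need at least $N$ active states.

Choose unit vectors $s_1,\dots,s_b\in\mathbb R^b$ with pairwise negative inner products. In $(\mathbb R^k)^b\oplus\mathbb R^b$, let block $j$ consist of the points $(\sqrt{1-\delta^2}\,x_i\otimes e_j,\ \delta s_j)$. Each block is the image of the lifted sample under a linear isometry. Nonzero vectors in the convex cones generated by different blocks have negative inner products.

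Consider an unrestricted optimum $(c,\rho)$ for the union of the blocks. Let $q$ be an active vector, and let $q^j$ be its projection onto cone $j$. Then $\langle q^j,x\rangle\ge\langle q,x\rangle$ on block $j$. Moreover $\langle q,q^j\rangle=\|q^j\|^2$, which gives

$$\|q\|^2-\sum_j\|q^j\|^2=\Big\|q-\sum_jq^j\Big\|^2-\sum_{j\ne j'}\langle q^j,q^{j'}\rangle .$$

Unless $q$ lies in one of the cones, the right side is positive, and replacing $q$ by its projections lowers $J$. So each active vector lies in exactly one cone and scores negatively on all other blocks.

Let $c^{(j)}$ consist of the active vectors in cone $j$ and one zero vector. Let $J_j$ be the objective of block $j$ alone, with the same $\nu$, as a function of $(c,\rho)$. Then

$$J-1=b^{-2}\sum_{j=1}^b\big(J_j(bc^{(j)},b\rho)-1\big).$$

Let $J^*$ be the unrestricted value of the lifted sample. Placing a copy of one of its optima, scaled by $1/b$, in every block shows that $J-1\le(J^*-1)/b$. Hence every term in the sum is minimal, and every $c^{(j)}$ has at least $N$ active vectors. □

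*Proof of Theorem 5.* The upper bound follows from Lemma A.3 and Section 2.2. For the lower bound, put $k:=\min\{d-1,\lfloor\frac14\log(1/\nu)\rfloor\}$. If $k$ is large enough for Lemma A.4, then Lemma A.5 gives

$$S^\circ(d,\nu)\gtrsim\Big\lfloor\frac d{k+1}\Big\rfloor k^2\gtrsim dk\gtrsim d\min\{d,\log(e/\nu)\}.$$

Otherwise $\min\{d,\log(e/\nu)\}$ is bounded by an absolute constant. In that case $S^\circ(1,\nu)\ge1$ and Lemma A.5 give $S^\circ(d,\nu)\ge\max\{1,\lfloor d/2\rfloor\}$, which suffices. □
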